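# An Exact Criterion for Robust Feedback Optimization of Monotone Plants at Every Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Feedback Optimization (OFO) runs a gradient method on live measurements to bring a plant to an optimal steady state. Most guarantees require a slow controller. Bianchi and Dörfler removed this requirement for monotone plants, provided that the constraints form a box, the controller is itself monotone, and an auxiliary iteration converges. We replace these hypotheses by one condition on the steady-state map, the cost and the constraint set. For monotone plants with globally attracting steady states, smooth costs and compact convex constraints, the condition gives convergence to a critical point at every gain. It also implies that an isolated critical point is stable exactly when it is a local minimizer. The condition is necessary for any guarantee that covers all monotone plants with the given steady-state map and tolerates small gradient errors uniformly. We derive explicit tests, including one for nonconvex costs, and exact thresholds for some quadratic problems.

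## I. Introduction

In Online Feedback Optimization (OFO) [1], an optimization algorithm acts as a controller. It reads the plant output instead of predicting it, so the only model it needs is the steady-state sensitivity. During transients, however, the measured output differs from its steady-state value, and this mismatch can destabilize the loop. The usual remedy is a small gain [2], which makes the response sluggish.

Several recent results allow every gain. In [3], exponential stability follows from a dominance condition between Lyapunov functions of the plant and of the controller. In [4], an estimator is added to the loop, using a dynamic model of a linear plant. Both need quantitative information on the transients.

The closest work is that of Bianchi and Dörfler [5], who need only steady-state information when the plant is monotone. Their main theorem assumes box constraints, a cost that separates input and output, a monotone controller with a steady-state map, and a small-gain condition. It gives attractivity of a unique critical point, and leaves stability and multiple critical points open. With several inputs, monotonicity of the controller is a severe sign restriction, which a penalty $\beta\|u\|^2$ does not repair. We therefore ask exactly which problems OFO solves at every gain, when the plant is known only to be monotone with a given steady-state map.

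*Contributions*: We consider the plants of [5], smooth costs, and any compact convex constraint set. Our criterion (Assumption 4) says that the controller cannot keep itself moving when it is fed outputs that respect the steady-state bounds.

- The criterion implies convergence at every gain, and it identifies the stable equilibria among the isolated ones (Theorem 1). This recovers [5, Th. 1] and adds Lyapunov stability to it (Corollary 1).
- The criterion is equivalent to convergence that is robust to small gradient errors, uniformly over all monotone plants with the given steady-state map (Theorem 2). The converse rests on a realization result for periodic signals (Proposition 2).
- Under a strict convexity condition, the criterion is equivalent to the collapse of a sequence of nested boxes. A strictly expanding box produces oscillations without any error (Theorem 3).

Our analysis starts from the asymptotic bounds for monotone systems in [6], [7]. Small-gain theorems of this kind cover mixed feedback [8] and multiple equilibria [9], [10], [11], for loops built from monotone parts. A partial converse, for tridiagonal systems under delayed scalar feedback, is in [12]. Here the controller need not preserve any order. We analyze it through a variant of chain transitivity [13], [14] in which the admissible signals depend on the set under test.

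Section II describes the setting, and Section III states the criterion and the main theorems. Section IV gives checkable conditions, which Section V applies to examples. Open questions are in Section VI, and proofs are in the appendix.

### A. Notation and background

Inequalities, absolute values, minima and maxima of vectors and matrices are entrywise. We write $\mathbf 1$ for a vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\rho$ for the spectral radius. A box is a set $[a,b]=\{u: a\le u\le b\}$, and $\operatorname{box}K$ is the smallest box containing a nonempty compact set $K$. Convergence of sets refers to the Hausdorff metric, in which the nonempty compact subsets of a compact set form a compact space. All signals are measurable.

*Projected dynamical systems* [15, Ch. III]: Let $\Omega$ be closed and convex. Its normal cone at $v$ is $\mathrm N_\Omega(v)$, and $\Pi_\Omega(v,\cdot)$ is the projection on its tangent cone. Let $F(t,v)$ be measurable and bounded in $t$, and uniformly Lipschitz in $v$. The equation $\dot v=\Pi_\Omega(v,F(t,v))$ is equivalent to $F(t,v)-\dot v\in \mathrm N_\Omega(v)$ almost everywhere. It has a unique absolutely continuous solution from each point of $\Omega$. This solution stays in $\Omega$ and satisfies $\|\dot v\|\le\|F\|$. If $w$ solves the equation with $G$ in place of $F$, then
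$$\tfrac12\tfrac{d}{dt}\|v-w\|^2\le\langle v-w,\;F(t,v)-G(t,w)\rangle .\tag{1}$$

*Monotone control systems* [6]: A system $\dot x=f(x,u)$, $y=g(x)$ is monotone if $g$ is nondecreasing, and if $x(0)\le x'(0)$ and $u(\cdot)\le u'(\cdot)$ imply $x(t)\le x'(t)$ for all $t\ge0$. Orders induced by other orthants reduce to this case by changing signs of coordinates.

## II. Problem statement

The plant is
$$\dot x=f(x,u),\qquad y=g(x),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ y\in\mathbb R^p. \tag{2}$$

**Assumption 1.** The maps $f$ and $g$ are locally Lipschitz. For each constant input $c\in\mathbb R^m$, all solutions converge to a point $k_x(c)$. The map $k_x$ is continuous, and $k:=g\circ k_x$ has a locally Lipschitz Jacobian $\nabla k$.

The goal is to solve
$$\min_{u\in\mathcal U}\ \tilde\Phi(u):=\Phi(u,k(u)).\tag{3}$$

**Assumption 2.** The cost $\Phi$ has a locally Lipschitz gradient. The set $\mathcal U$ is nonempty, compact and convex.

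A point $\bar u\in\mathcal U$ is *critical* if $-\nabla\tilde\Phi(\bar u)\in \mathrm N_{\mathcal U}(\bar u)$. Define
$$q(u,y):=\nabla_u\Phi(u,y)+\nabla k(u)^\top\nabla_y\Phi(u,y),$$
so that $q(u,k(u))=\nabla\tilde\Phi(u)$. The OFO controller with gain $\alpha>0$ is
$$\dot u=\alpha\,\Pi_{\mathcal U}\big(u,\,-q(u,y)+d(t)\big).\tag{4}$$
The bounded signal $d$ is a gradient error, caused for example by noise or by an inexact sensitivity. For $d\equiv0$, this is the controller of [5].

**Assumption 3.** The plant (2) is monotone.

Assumptions 1 and 3 are those of [5]. They imply that $k_x$ and $k$ are nondecreasing. We write $\mathcal P(k)$ for the class of all plants, of any state dimension, that satisfy them with steady-state output map $k$. The controller (4) is the same for all of these plants.

## III. An exact criterion for monotone plants

**Proposition 1.** Under Assumptions 1–3, the loop (2), (4) has a unique solution on $[0,\infty)$ from each point of $\mathbb R^n\times\mathcal U$, and this solution is bounded.

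For a nonempty compact set $K\subset\mathbb R^m$, put
$$Y(K):=[k(a),k(b)],\qquad\text{where } [a,b]=\operatorname{box}K .$$
If the input remains in $K$, the output of a monotone plant approaches $Y(K)$. We ask whether signals in $Y(K)$ can in turn keep the controller moving around $K$. To this end, disconnect the plant and set the gain to one:
$$\dot v=\Pi_{\mathcal U}\big(v,\,-q(v,y(t))+d(t)\big).\tag{5}$$
A *cycle* is a solution of (5) on an interval $[0,T]$, $T>0$, with $v(T)=v(0)$. We identify a cycle and its inputs with their periodic extensions.

**Definition 1.** A nonempty compact set $K\subseteq\mathcal U$ is *self-sustaining* if, for every $\delta>0$, there is a cycle with $y(t)\in Y(K)$ and $\|d(t)\|\le\delta$ whose range is within Hausdorff distance $\delta$ of $K$.

The self-sustaining singletons are exactly the critical points (Lemma 6).

**Assumption 4.** Every self-sustaining set is a singleton.

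This condition involves only $k$, $\Phi$ and $\mathcal U$. Its *state form* is obtained by regarding $x$ as the output, that is, by replacing $k$ with $k_x$ and $q(u,y)$ with $q(u,g(x))$.

**Theorem 1.** Let Assumptions 1–3 hold, together with Assumption 4 or its state form. Let $d\equiv0$. For every $\alpha>0$:

1. Each solution of (2), (4) converges to $(k_x(\bar u),\bar u)$ for some critical point $\bar u$.
2. If $u^\star$ is an isolated critical point, then $(k_x(u^\star),u^\star)$ is asymptotically stable when $u^\star$ is a local minimizer of (3), and unstable otherwise.
3. If there is only one critical point, it solves (3), and the corresponding equilibrium is globally asymptotically stable.

The next result shows in which sense the criterion cannot be weakened.

**Theorem 2.** Under Assumptions 1–3, Assumption 4 is equivalent to the following property.

> **(R)** For every $\varepsilon>0$ there is $\delta>0$ such that, for all plants in $\mathcal P(k)$, all $\alpha>0$ and all errors with $\|d(t)\|\le\delta$, each solution of (2), (4) satisfies $\limsup_{t\to\infty}\|u(t)-\bar u\|\le\varepsilon$ for some critical point $\bar u$.

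Moreover, if Assumption 4 fails, there is $\varepsilon_0>0$ with the following property. For all $\alpha,\delta>0$, some plant in $\mathcal P(k)$ and some error with $\|d(t)\|\le\delta$ produce a periodic solution whose input range has diameter at least $\varepsilon_0$.

Necessity holds because, in periodic operation, the box bound is essentially the only restriction that monotonicity places on the output.

**Proposition 2.** Let $k:\mathbb R^m\to\mathbb R^p$ be nondecreasing, with locally Lipschitz Jacobian. Let $u$ and $y$ be Lipschitz and $T$-periodic, with $u$ nonconstant and of least period $T$. Suppose that $y(t)\in[k(a),k(b)]$ for all $t$, where the box $[a,b]$ lies in the relative interior of $\operatorname{box}u(\mathbb R)$. Then some plant in $\mathcal P(k)$ has a $T$-periodic solution with input $u$ and output $y$. The plant can be chosen as a stable positive linear system followed by a static nondecreasing map.

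**Remark 1.** Theorem 2 concerns the whole class $\mathcal P(k)$. A particular plant may converge although Assumption 4 fails. The plants constructed in the proof have locally Lipschitz, generally nonsmooth, output maps, and their dimension may grow as $\delta\to0$.

## IV. Checkable conditions

Assumptions 1–3 are in force throughout this section. For a box $B$, let $\mathcal R_t(B)$ be the closure of the set of values $v(t)$, taken over all solutions of (5) with $v(0)\in\mathcal U$, $d\equiv0$ and $y(\cdot)\in Y(B)$. These compact sets decrease with $t$. Define
$$\mathcal R(B):=\bigcap_{t\ge0}\mathcal R_t(B),\qquad \mathcal T(B):=\operatorname{box}\mathcal R(B),$$
$$B_0:=\operatorname{box}\mathcal U,\qquad B_{j+1}:=\mathcal T(B_j),\qquad B_\infty:=\bigcap_jB_j .\tag{6}$$
The map $\mathcal T$ preserves inclusions, so the boxes $B_j$ are nested. As in [6]–[8], the iteration propagates lower and upper bounds around the loop.

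**Lemma 1.** If $B_\infty$ is a singleton, then Assumption 4 holds and the critical point is unique. The same is true in the state form.

We can now compare with [5, Th. 1]. There $\mathcal U$ is a box, $\Phi=\Phi_u(u)+\Phi_y(y)$, and the error-free controller, viewed as a system with input $x$, satisfies:

- **(M1)** If $x(\cdot)\ge x'(\cdot)$ and $v(0)\le v'(0)$, then $v(t)\le v'(t)$ for all $t\ge0$.
- **(M2)** For constant $x$, all solutions converge to $k_v(x)$, and $k_v$ is continuous.
- **(M3)** All orbits of $k_v\circ k_x$ in $\mathcal U$ converge to one point $u^\star$.

**Corollary 1.** If $\mathcal U$ is a box and (M1)–(M3) hold, then so does the state form of Assumption 4. For $d\equiv0$ and every $\alpha>0$, the equilibrium $(k_x(u^\star),u^\star)$ is globally asymptotically stable.

The test in Lemma 1 is exact under the condition
$$\langle q(u,y)-q(u',y),\,u-u'\rangle>0\qquad\text{for all distinct }u,u'\in\mathcal U\text{ and all }y\in Y(\mathcal U).\tag{7}$$
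For a separable cost, (7) means that $\Phi_u(u)+k(u)^\top\nabla\Phi_y(y)$ is strictly convex in $u$, much as in [5, Lem. 3].

**Theorem 3.** Suppose that (7) holds.

1. Assumption 4 holds if and only if $B_\infty$ is a singleton.
2. Suppose that $B_\infty$ is not a singleton, and let $c$ be its center. Put $k_\delta(u):=k(u)+\delta\,\mathbf 1\mathbf 1^\top(u-c)$. For all $\alpha,\delta>0$, the controller (4), with $d\equiv0$ and the nominal sensitivity $\nabla k$, has a periodic solution in closed loop with some plant in $\mathcal P(k_\delta)$. The diameter of its input range is at least half the longest side of $B_\infty$.
3. Suppose that a box $B\subseteq B_0$ lies in the relative interior of $\mathcal T(B)$, and that $\mathcal T(B)$ is not a singleton. Then, for every $\alpha>0$, some plant in $\mathcal P(k)$ produces a periodic solution with nonconstant input and $d\equiv0$.

The next two lemmas need only bounds on $q$ and $k$. The first allows any compact convex $\mathcal U$, and the second allows many critical points.

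**Lemma 2.** Suppose that, for all $u,u'\in\mathcal U$, all $y,y'\in Y(\mathcal U)$ and all $a\le b$ in $B_0$,
$$\langle q(u,y)-q(u',y),u-u'\rangle\ge\mu\|u-u'\|^2,$$
$$\|q(u,y)-q(u,y')\|\le\ell\|y-y'\|,\qquad \|k(b)-k(a)\|\le\sigma\|b-a\|_\infty ,$$
with $\ell,\sigma\ge0$. If $\mu>\ell\sigma$, then $B_\infty$ is a singleton.

**Lemma 3.** Let $\mathcal U$ be a box, let $q$ be continuously differentiable, and let $\nabla k\le S$ on $\mathcal U$. Put
$$Z_i:=\{u_i:\ (u,y)\in\mathcal U\times Y(\mathcal U),\ q_i(u,y)=0\}.$$
Suppose that, on $\mathcal U\times Y(\mathcal U)$,
$$\Big|\frac{\partial q_i}{\partial u_i}\Big|\ge\mu_i>0\ \text{ whenever }u_i\in Z_i,\qquad \Big|\frac{\partial q_i}{\partial u_j}\Big|\le C_{ij}\ \ (j\ne i),\qquad \Big|\frac{\partial q_i}{\partial y_l}\Big|\le D_{il},$$
and set $C_{ii}=0$. If $\rho\big(\operatorname{diag}(\mu_i)^{-1}(C+DS)\big)<1$, then Assumption 4 holds.

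For quadratic problems we obtain a spectral radius test, analogous to the $\ell_1$ robustness criterion of Khammash and Pearson [16].

**Corollary 2.** Let $k(u)=Su+s$, and let $\Phi(u,y)=\frac12u^\top Qu+\frac12y^\top Wy$ plus linear terms, with $Q,W$ symmetric and $Q$ positive definite. Suppose that a critical point $u^\star$ lies in the interior of $\mathcal U$. For vectors $r\ge0$ write $B(r):=[u^\star-r,u^\star+r]$, and put
$$\Gamma:=\Big(\int_0^\infty\big|e^{-Qt}S^\top W\big|\,dt\Big)S .$$

1. Assumption 4 requires $\rho(\Gamma)<1$. If $\rho(\Gamma)>1$, the conclusion of Theorem 3(3) holds.
2. The inequality $\rho(\Gamma)<1$ is also sufficient if $Q$ is diagonal and $\mathcal U$ is a box, or if $B(\Gamma r)\subseteq\mathcal U\subseteq B(r)$ for some $r\ge0$.

**Remark 2.** Adding $\beta\|u\|^2$ to the cost raises $\mu$ in Lemma 2 by $2\beta$ and leaves $\ell$ and $\sigma$ unchanged. So, under Assumptions 1–3 alone, a large enough $\beta$ makes the minimizer of the regularized problem globally asymptotically stable at every gain. The required $\beta$ depends only on $k$, $\Phi$ and $\mathcal U$. In [5, Rem. 4], regularization enforces (M2) and (M3), while (M1) remains a hypothesis.

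## V. Examples

The following examples are worked out analytically. Each concerns the entire class $\mathcal P(k)$.

### A. A nonconvex cost

Let $k(u)=Su$ with $S$ doubly stochastic, let $\mathcal U=[-2,2]^m$, and let
$$\Phi(u,y)=\tfrac14\sum_i(u_i^2-1)^2+\tfrac1{20}\|y\|^2 .$$
Then $q_i=u_i^3-u_i+(S^\top y)_i/10$, and the last term has modulus at most $1/5$ on $Y(\mathcal U)$. For $1/4\le|s|\le3/4$ we have $|s^3-s|\ge15/64>1/5$, so $Z_i$ avoids this range. Lemma 3 applies with $\mu_i=11/16$, $C=0$ and $D=S^\top/10$, and the spectral radius is $8/55$.

By the Poincaré–Miranda theorem, each of the $3^m$ products of the intervals $[-2,-\frac34]$, $[-\frac14,\frac14]$, $[\frac34,2]$ contains a critical point. Every critical point is interior to one of these products. There the Hessian $\operatorname{diag}(3u_i^2-1)+S^\top S/10$ is nonsingular, and it is positive definite exactly on the $2^m$ products of outer intervals. By Theorem 1, for $d\equiv0$ and every gain, all solutions converge and exactly $2^m$ equilibria are stable.

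### B. Balancing the outputs

Let $m\ge3$, $k(u)=u$, $\mathcal U=[-1,1]^m$, $\gamma>0$, and
$$\Phi(u,y)=\tfrac12\|u\|^2+\tfrac\gamma2\,y^\top Py,\qquad P:=I-\tfrac1m\mathbf 1\mathbf 1^\top .$$
No change of signs of the coordinates makes $P$ nonnegative, so (M1) fails even for $\dot x=u-x$, $y=x$. Here $\Gamma=\gamma|P|$, and Corollary 2 shows that Assumption 4 holds exactly when
$$\gamma<\gamma_m:=\frac{m}{2(m-1)} .$$
On the other hand, (M2) and (M3) hold for all $\gamma<1$, because $k_v\circ k_x$ is the contraction $u\mapsto\operatorname{proj}_{\mathcal U}(-\gamma Pu)$. For $\gamma_m<\gamma<1$, some plant nevertheless oscillates with $d\equiv0$. Thus (M1) cannot simply be deleted from [5, Th. 1]. A related failure of the ordinary small-gain iteration under mixed feedback was observed in [8].

### C. Sharing a fixed budget

Let $m\ge3$, $k(u)=u$ and $\Phi(u,y)=\frac12\|u\|^2+\frac\gamma2\|y\|^2$ with $\gamma>0$. On a box, [5, Cor. 1] gives convergence for $\gamma<1$. Now take the simplex $\mathcal U=\{u\ge0:\mathbf 1^\top u=1\}$.

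Appendix I shows that Assumption 4 then holds exactly when $\gamma<\gamma_m$. For $\gamma>\gamma_m$, some plant in $\mathcal P(k)$ oscillates with $d\equiv0$. The shape of the constraint set therefore changes the threshold, which drops from $1$ to $3/4$ for three inputs.

## VI. Research directions

For monotone plants with a given steady-state map, Assumption 4 characterizes robust convergence of (4) at every gain. We have not characterized error-free convergence in borderline cases, such as $\rho(\Gamma)=1$. It also remains open how the thresholds improve when the plant is known to be linear or of bounded order. Convergence rates would require information on the transients, since $\mathcal P(k)$ contains arbitrarily slow plants.

Proposition 2 does not involve the controller. It could therefore be used to test other designs, including those that handle output constraints.

## Appendix

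Let $Y'$ be the set of points within distance $1$ of $Y(\mathcal U)$. Let $L$ be a Lipschitz constant of $q$ on $\mathcal U\times Y'$. After the time change $t\mapsto\alpha t$, solutions of (4) become solutions of (5).

### A. Preliminary results and proof of Proposition 1

The first lemma is standard [6].

**Lemma 4.** Let $a\le b$ and $X:=[k_x(a),k_x(b)]$, so that $g(X)\subseteq[k(a),k(b)]$. For inputs with values in $[a,b]$:

1. The set $X$ is forward invariant for (2).
2. Every solution is bounded and approaches $X$.
3. For each $\eta>0$ there is $\eta'>0$, independent of the input, such that solutions starting within $\eta'$ of $X$ stay within $\eta$ of $X$.

*Proof.* Let $\varphi_c$ be the flow for the constant input $c$. Its equilibrium $k_x(c)$ is Lyapunov stable. Indeed, all solutions starting in $[k_x(c)-\mathbf 1,k_x(c)+\mathbf 1]$ lie between two convergent solutions, so they are close to $k_x(c)$ after a common time. Up to that time, continuous dependence on initial data applies.

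If $k_x(a)-r\mathbf 1\le x(0)\le k_x(b)+r\mathbf 1$ with $r\ge0$, monotonicity gives
$$\varphi_a(t,k_x(a)-r\mathbf 1)\le x(t)\le\varphi_b(t,k_x(b)+r\mathbf 1).$$
The three claims follow by taking $r$ zero, large and small, respectively. ∎

*Proof of Proposition 1.* The loop is a projected system on $\mathbb R^n\times\mathcal U$ with a locally Lipschitz field. Truncating the field gives local existence and uniqueness. Lemma 4 with $[a,b]=\operatorname{box}\mathcal U$ bounds the solution, which is therefore global. ∎

**Lemma 5.** Let $v$ solve (5) on $[0,T]$ with inputs $(y,d)$. Let $y$ and $\tilde y$ take values in $Y'$, and put
$$I:=L\int_0^T\|y-\tilde y\|\,dt,\qquad \kappa:=\frac{2\,(\|v(T)-v(0)\|+I)}{1-e^{-T}} .$$
Then there is a cycle $w$ on $[0,T]$, with inputs $(\tilde y,\tilde d)$, such that $\|w(t)-v(t)\|\le\kappa$ and $\|\tilde d(t)-d(t)\|\le(L+1)\kappa$.

*Proof.* Consider the equation
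$$\dot w=\Pi_{\mathcal U}\big(w,\,-q(v,\tilde y)+d-(w-v)\big),$$
in which $v$, $\tilde y$ and $d$ are given. By (1), its time-$T$ map is a contraction of $\mathcal U$. Let $w$ start at the fixed point. Again by (1),
$$\|w(t)-v(t)\|\le e^{-t}\|w(0)-v(0)\|+I .$$
Taking $t=T$ and using $w(T)=w(0)$ gives
$$(1-e^{-T})\|w(0)-v(0)\|\le\|v(T)-v(0)\|+I.$$
Hence $\|w-v\|\le\kappa$. Finally, $w$ solves (5) with inputs $\tilde y$ and $\tilde d=d+q(w,\tilde y)-q(v,\tilde y)-(w-v)$. ∎

**Lemma 6.**

1. Let $v_j$ solve (5) on $[0,T_j]$, $T_j\ge1$, with inputs $(y_j,d_j)$, and let the ranges of $v_j$ converge to $K$. Suppose that
$$\sup_t\operatorname{dist}(y_j(t),Y(K))\to0,\qquad\sup_t\|d_j(t)\|\to0,\qquad\|v_j(T_j)-v_j(0)\|\to0 .$$
Then $K$ is self-sustaining.
2. A singleton $\{\bar u\}$ is self-sustaining if and only if $\bar u$ is critical.

*Proof.* 1) Replace $y_j$ by its projection on $Y(K)$, and absorb the resulting change of $q$ into $d_j$. The errors still tend to zero uniformly. Now apply Lemma 5 with $\tilde y=y$.

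2) A critical point gives a constant cycle with $y\equiv k(\bar u)$ and $d\equiv0$. Conversely, let $\{\bar u\}$ be self-sustaining. Its cycles have $y\equiv k(\bar u)$ and satisfy
$$\langle\dot v+q(v,k(\bar u))-d,\;z-v\rangle\ge0\qquad\text{for all }z\in\mathcal U.$$
Average over one period, which removes the term containing $\dot v$, and let $\delta\to0$. We obtain $\langle\nabla\tilde\Phi(\bar u),z-\bar u\rangle\ge0$. ∎

### B. Proof of Theorem 1

This proof and Lemmas 4–6 use only the following facts about $(q,k)$. The map $q$ is locally Lipschitz, $k$ is the continuous steady-state output map of the monotone plant, and $q(u,k(u))$ equals the locally Lipschitz gradient $\nabla\tilde\Phi(u)$. These facts also hold when $x$ is regarded as the output, so the state form needs no separate argument.

*Limit sets.* We first prove a claim that will also serve for Theorem 2. Take a sequence of closed-loop solutions, with arbitrary plants in $\mathcal P(k)$, arbitrary gains $\alpha_j$, and $\sup_t\|d_j(t)\|\to0$. Let $K_j$ be the set of limit points of $u_j(t)$ as $t\to\infty$. We claim that
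$$K_j\to K\quad\Longrightarrow\quad K\text{ is self-sustaining.}\tag{8}$$

Fix $j$ and write $\operatorname{box}K_j=[a,b]$. For each $\eta>0$, the input eventually stays in $[a-\eta\mathbf 1,b+\eta\mathbf 1]$. Lemma 4(2) and the continuity of $g$ and $k$ give $\operatorname{dist}(y_j(t),Y(K_j))\to0$.

Pick $z\in K_j$. Choose $t_1$ with $\|u_j(t_1)-z\|\le1/j$, so large that from then on $u_j$ is within $1/j$ of $K_j$ and $y_j$ is within $1/j$ of $Y(K_j)$. Choose $t_2\ge t_1+1/\alpha_j$ with $\|u_j(t_2)-z\|\le1/j$, so large that $u_j([t_1,t_2])$ comes within $1/j$ of every point of $K_j$. Since $Y(K_j)\to Y(K)$, these segments satisfy Lemma 6(1) after rescaling time. This proves (8).

*Statement 1.* Apply (8) to a constant sequence with $d\equiv0$. By Assumption 4 and Lemma 6(2), $u(t)$ converges to a critical point $\bar u$. Lemma 4(2), applied to small boxes around $\bar u$, gives $x(t)\to k_x(\bar u)$.

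*Statement 2.* Put $x^\star=k_x(u^\star)$. We use the gradient flow
$$\dot v=\Pi_{\mathcal U}(v,-\nabla\tilde\Phi(v)).\tag{9}$$
Its solutions solve (5) with $d\equiv0$ and $y=k(v)$. This output lies in $Y(K)$ for any compact $K$ containing the range of $v$. Along (9) we have $\frac{d}{dt}\tilde\Phi(v)=-\|\dot v\|^2$, so all limit points are critical by LaSalle's principle.

Suppose first that $u^\star$ is a local minimizer. It is strict, because it is an isolated critical point. Hence it is asymptotically stable for (9). Take any $\varepsilon>0$ so small that (9) converges to $u^\star$ from all points of $\mathcal U$ within distance $\varepsilon$ of it.

Suppose that there are closed-loop solutions with $(x_j(0),u_j(0))\to(x^\star,u^\star)$ whose inputs reach distance $\varepsilon$ from $u^\star$. Follow $u_j$, in rescaled time, until this first happens. Then follow (9) for at least one time unit, until the distance from $u^\star$ is at most $1/j$. This defines solutions $v_j$ of (5) whose two endpoints tend to $u^\star$. Along a subsequence, their ranges converge to a set $K\ni u^\star$ of diameter at least $\varepsilon$.

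Write $\operatorname{box}K=[a,b]$ and fix $\eta>0$. For large $j$, the range of $v_j$ lies in $[a-\eta\mathbf 1,b+\eta\mathbf 1]$. Also $x_j(0)\to x^\star\in[k_x(a),k_x(b)]$. By Lemma 4(3), the distance of the output from $[k(a-\eta\mathbf 1),k(b+\eta\mathbf 1)]$ tends to zero uniformly on the first part of $v_j$. On the second part this distance is zero. Since $\eta$ is arbitrary, Lemma 6(1) shows that $K$ is self-sustaining, contrary to Assumption 4.

Thus solutions starting close enough to $(x^\star,u^\star)$ satisfy $\|u(t)-u^\star\|<\varepsilon$ for all $t$. By Lemma 4(3), their states stay close to $[k_x(u^\star-\varepsilon\mathbf 1),k_x(u^\star+\varepsilon\mathbf 1)]$. Since $\varepsilon$ can be arbitrarily small, the equilibrium is stable. It is locally attractive by statement 1, because $u^\star$ is isolated.

Suppose next that $u^\star$ is not a local minimizer, but that the equilibrium is stable. By statement 1 it is then locally attractive. Choose $\varepsilon>0$ such that no other critical point lies within distance $\varepsilon$ of $u^\star$, and such that $(k_x(w),w)$ is attracted to $(x^\star,u^\star)$ whenever $w\in\mathcal U$ and $\|w-u^\star\|\le\varepsilon$.

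There are points $z_j\to u^\star$ in $\mathcal U$ with $\tilde\Phi(z_j)<\tilde\Phi(u^\star)$. The flow (9) from $z_j$ cannot accumulate at $u^\star$, so it reaches a point $w_j$ at distance $\varepsilon$. Continue with the rescaled closed-loop solution from $(k_x(w_j),w_j)$ for at least one time unit, until its input is within $1/j$ of $u^\star$. Let $K_j$ be the range of the whole path. By Lemma 4(1), the output stays in $Y(K_j)$. By Lemma 6(1), any subsequential limit of the sets $K_j$ is self-sustaining. Its diameter is at least $\varepsilon$, a contradiction.

*Statement 3.* A global minimizer exists and is critical. The claim follows from statements 1 and 2. ∎

### C. Proof of Proposition 2

We store the recent input in a chain of first-order filters, using the linear chain trick [17]. We show that the resulting periodic orbit is unordered, so that an output can be prescribed freely on it. The freedom available on unordered sets also underlies Smale's construction [18].

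For an integer $N$, let $\lambda=N/T$ and consider
$$\dot x_j=\lambda(x_{j-1}-x_j),\qquad j=1,\dots,2N,\qquad x_j\in\mathbb R^m,\quad x_0:=u .$$
This linear system is stable and monotone, with $k_x(c)=(c,\dots,c)$. Its periodic response to $u$ is $\xi_j(t)=\mathbb E\,u(t-\tau_j)$, where $\tau_j$ is a sum of $j$ independent exponential variables of rate $\lambda$. The variable $\tau_j$ has mean $jT/N$ and variance at most $2T^2/N$.

Let $\Lambda$ be a Lipschitz constant of $u$, hence of each $\xi_j$, in the maximum norm. Then $\|\xi_j(t)-u(t-jT/N)\|_\infty\le\Lambda T\sqrt{2/N}$. Put $\eta_N=\Lambda T(\sqrt{2/N}+1/N)$. By periodicity, for each $\theta\in\mathbb R$, each of the sets $\{1,\dots,N\}$ and $\{N+1,\dots,2N\}$ contains an index $j$ with
$$\|\xi_j(t)-u(t-\theta)\|_\infty\le\eta_N\qquad\text{for all }t.\tag{10}$$

*Step 1: the state records the range of the input.* Write $x^-=\min_{1\le j\le 2N}x_j$ and $x^+=\max_{1\le j\le 2N}x_j$. If $u_i$ is constant, then $\xi_i^\pm=a_i=b_i$. Otherwise $\min u_i<a_i\le b_i<\max u_i$. Hence (10) gives, for large $N$,
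$$\xi^-(t)\le a,\qquad b\le\xi^+(t)\qquad\text{for all }t.\tag{11}$$

*Step 2: the orbit is unordered.* Let $\pi(z)$ be the maximum of $0$ and all entries of $z$. We show that, for large $N$, there is $c_0>0$ with
$$\pi(\xi(t)-\xi(s))\ge c_0\operatorname{dist}(t-s,T\mathbb Z)\qquad\text{for all }t,s.\tag{12}$$
We may assume $0<|t-s|\le T/2$. Choose $i$ with $\omega:=\max u_i-\min u_i>0$, and put $h_0=\omega/(8\Lambda)$.

Suppose that $|t-s|\ge h_0$. For $h_0\le|h|\le T/2$, the function $u(\cdot+h)-u(\cdot)$ has zero mean. It is not identically zero, because $T$ is the least period. So $\max_\theta\pi(u(\theta+h)-u(\theta))$ is positive, and by compactness it is at least some $\Delta>0$ for all such $h$. By (10),
$$\pi(\xi(t)-\xi(s))\ge\Delta-2\eta_N\ge\Delta/2$$
once $\eta_N\le\Delta/4$.

Suppose instead that $|t-s|<h_0$. Let $\bar\xi_j$ be the mean of the $i$-th component $\xi_{j,i}$ between $s$ and $t$. Then $|\bar\xi_j-\xi_{j,i}(t)|\le\omega/8$, and
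$$\xi_{j,i}(t)-\xi_{j,i}(s)=\lambda(t-s)(\bar\xi_{j-1}-\bar\xi_j),\qquad j\ge2 .$$
Let $\eta_N\le\omega/8$. By (10), each half of the index range contains an index with $\bar\xi_j\ge\max u_i-\omega/4$ and one with $\bar\xi_j\le\min u_i+\omega/4$. So the sequence $(\bar\xi_j)$ both falls and rises by at least $\omega/2$, each time in fewer than $2N$ steps. Hence $\bar\xi_{j-1}-\bar\xi_j\ge\omega/(4N)$ for some $j$, and $\bar\xi_{j-1}-\bar\xi_j\le-\omega/(4N)$ for another. Choosing between them according to the sign of $t-s$ gives
$$\pi(\xi(t)-\xi(s))\ge\frac{\omega|t-s|}{4T}.$$
This proves (12) with $c_0=\min\{\Delta,\omega/4\}/T$.

*Step 3: the output map.* Fix $N$ such that (11) and (12) hold. Choose $M\ge0$ so that $Mc_0$ is a Lipschitz constant of $y$. We use a one-sided version of McShane's extension formula [19]:
$$G_l(x):=\min_{s\in[0,T]}\big\{y_l(s)+M\,\pi(x-\xi(s))\big\},\qquad l=1,\dots,p .$$
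The map $G$ is Lipschitz and nondecreasing. The choice $s=t$ gives $G(\xi(t))\le y(t)$, and (12) gives the reverse inequality. Define
$$g(x):=\max\big\{k(x^-),\ \min\{G(x),\,k(x^+)\}\big\}.$$
This map is locally Lipschitz and nondecreasing, and $g(c,\dots,c)=k(c)$. So the plant belongs to $\mathcal P(k)$. By (11), $k(\xi^-(t))\le y(t)\le k(\xi^+(t))$, and therefore $g(\xi(t))=y(t)$. ∎

### D. Proof of Theorem 2

*Sufficiency.* Suppose that (R) fails for some $\varepsilon$. Then there are solutions with $\|d_j(t)\|\le1/j$ whose limit sets $K_j$ lie in no closed $\varepsilon$-ball around a critical point. A subsequence converges to a set $K$, which is self-sustaining by (8). Under Assumption 4, $K$ is a single critical point, a contradiction.

*Necessity.* We use the following observation.

> **(P)** Let $v$ be continuous and nonconstant, with least period $T$. Then every continuous $T$-periodic function close enough to $v$ in the uniform norm also has least period $T$.

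Indeed, a $T$-periodic function with a smaller period has a period in $[T/3,2T/3]$, and this property passes to uniform limits.

Let $K$ be self-sustaining with $\operatorname{diam}K>0$. Take cycles $v_j$ as in Definition 1 with $\delta=1/j$. For large $j$ they are nonconstant. Restrict each cycle and its inputs to one least period $T_j$, which does not change its range.

Periodic mollification approximates $y_j$ in $L^1$ by Lipschitz $T_j$-periodic signals $\tilde y_j$ with values in the convex set $Y(K)$. By Lemma 5 and (P), a sufficiently accurate approximation gives a cycle $w_j$ of least period $T_j$, with inputs $(\tilde y_j,\tilde d_j)$, such that
$$\|w_j-v_j\|\le1/j,\qquad\|\tilde d_j\|\le(L+2)/j .$$

Shrink $\operatorname{box}w_j(\mathbb R)$ about its center by the factor $1-1/j$, and call the result $A_j$. Then $Y(A_j)\to Y(K)$. The projection $\hat y_j$ of $\tilde y_j$ on $Y(A_j)$ is Lipschitz, and $\hat y_j-\tilde y_j\to0$ uniformly. Thus $w_j$ is also a cycle with inputs $\hat y_j$ and
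$$\hat d_j=\tilde d_j+q(w_j,\hat y_j)-q(w_j,\tilde y_j),$$
and $\hat d_j\to0$ uniformly.

Given $\alpha$ and $\delta$, take $j$ so large that $\|\hat d_j\|\le\delta$ and $\operatorname{diam}w_j(\mathbb R)\ge\varepsilon_0:=\frac12\operatorname{diam}K$. Apply Proposition 2 to the pair $(w_j(\alpha t),\hat y_j(\alpha t))$. The resulting plant has the required periodic closed-loop solution, with error $\hat d_j(\alpha t)$. In particular, (R) fails for $\varepsilon<\varepsilon_0/2$. ∎

### E. Proofs of Lemma 1 and Corollary 1

*Lemma 1.* Let $K$ be self-sustaining, $z\in K$ and $t>0$. Shift a cycle from Definition 1 so that it is within $\delta$ of $z$ at time $t$. Keep its initial value and its input $y$, but set $d\equiv0$. By (1) and Grönwall's inequality, this changes $v(t)$ by at most $\delta te^{Lt}$. Letting $\delta\to0$ gives $z\in\mathcal R_t(\operatorname{box}K)$.

Hence $\operatorname{box}K\subseteq\mathcal T(\operatorname{box}K)$, and by induction $K\subseteq B_j$ for every $j$. This applies in particular to each critical point, which proves both claims. The argument is unchanged in the state form. ∎

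*Corollary 1.* Work in the state form, and put $h=k_v\circ k_x$ and $\mathcal U=[u^{\min},u^{\max}]$. Let $x(t)\in[k_x(a),k_x(b)]$. By (M1), every solution lies above the solution from $u^{\min}$ with constant input $k_x(b)$. It lies below the solution from $u^{\max}$ with constant input $k_x(a)$. By (M2),
$$\mathcal T([a,b])\subseteq[h(b),h(a)].$$
So $B_j$ is contained in the box with corners $h^j(u^{\min})$ and $h^j(u^{\max})$. By (M3), both corners converge to $u^\star$. Now apply Lemma 1 and Theorem 1. ∎

### F. Proof of Theorem 3

All solutions of (5) in this proof have $d\equiv0$ and inputs in $Y(\mathcal U)$.

*Step 1: the controller forgets its initial state.* For each $\varepsilon>0$ there are $\tau,\eta>0$ such that any two solutions satisfy
$$\sup_t\|y(t)-y'(t)\|\le\eta\quad\Longrightarrow\quad\|v(t)-v'(t)\|\le\varepsilon\ \text{ for all }t\ge\tau .\tag{13}$$
Indeed, by compactness, the inner product in (7) is at least some $c_1>0$ when $\|u-u'\|\ge\varepsilon$. While $\|v-v'\|\ge\varepsilon$, inequality (1) gives
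$$\tfrac12\tfrac d{dt}\|v-v'\|^2\le-c_1+L\eta\operatorname{diam}\mathcal U.$$
For small $\eta$ this is at most $-c_1/2$, which proves (13).

*Step 2: $\mathcal T(B_\infty)=B_\infty$.* We have $\mathcal T(B_\infty)\subseteq\mathcal T(B_j)=B_{j+1}$ for all $j$, which gives one inclusion.

For the other, fix $\varepsilon>0$. For large $j$, projection on $Y(B_\infty)$ moves the points of $Y(B_j)$ by at most $\eta$. By (13), $\mathcal R_t(B_j)$ lies within $\varepsilon$ of $\mathcal R_t(B_\infty)$ for all $t\ge\tau$. These sets are compact and decrease with $t$, so $\mathcal R(B_j)$ lies within $\varepsilon$ of $\mathcal R(B_\infty)$. Hence $B_\infty\subseteq B_{j+1}$ lies within $\varepsilon$ of $\mathcal T(B_\infty)$ in the maximum norm. Let $\varepsilon\to0$.

*Step 3: cycles fill $\mathcal R(B)$.* Let $B\subseteq B_0$ be a box such that $\mathcal R(B)$ is not a singleton. We construct cycles whose ranges lie in $\mathcal R(B)$ and are arbitrarily close to it. Their inputs will be Lipschitz, take values in $Y(B)$, and repeat with the least period of the cycle.

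Every periodic input in $Y(B)$ has a cycle with the same period, by Brouwer's theorem. This cycle is unique by (13). By periodicity, its range lies in $\mathcal R_t(B)$ for every $t$, hence in $\mathcal R(B)$.

Take a finite $\varepsilon$-net of $\mathcal R(B)$. For each point $z$ of the net, some input on $[0,\tau]$ steers some initial state to within $\varepsilon$ of $z$. By (13), that input steers every initial state to within $2\varepsilon$ of $z$. Concatenate these inputs and repeat them periodically. The corresponding cycle $v$ comes within $3\varepsilon$ of every point of $\mathcal R(B)$, and it is nonconstant for small $\varepsilon$.

Restrict $v$ and its input to one least period, and mollify the input periodically. The cycles of the mollified inputs converge uniformly to $v$. To see this, take any subsequence along which their initial values converge. By (1) and Grönwall's inequality, the cycles then converge uniformly to a cycle of the unmollified input, which must be $v$. By (P), sufficiently accurate mollifications preserve the least period.

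*Statement 1.* One direction is Lemma 1. Suppose that $B_\infty$ is not a singleton, and put $K=\mathcal R(B_\infty)$. By Step 2, $\operatorname{box}K=B_\infty$. So $K$ is not a singleton and $Y(K)=Y(B_\infty)$. By Step 3, $K$ is self-sustaining.

*Statement 2.* Write $B_\infty=[a,b]$. In every component, $k_\delta(a)<k(a)$ and $k(b)<k_\delta(b)$. Hence $Y(B_\infty)\subseteq[k_\delta(a'),k_\delta(b')]$ for all boxes $[a',b']$ close enough to $B_\infty$.

Take a cycle $v$ from Step 3 with range close to $\mathcal R(B_\infty)$. Obtain $[a',b']$ by shrinking $\operatorname{box}v(\mathbb R)$ slightly about its center. Then Proposition 2 applies to $(v(\alpha t),y(\alpha t))$, with $k_\delta$ in place of $k$. The diameter bound holds because $\operatorname{box}v(\mathbb R)$ is close to $B_\infty$.

*Statement 3.* Take a cycle $v$ from Step 3. The box of its range is contained in $\mathcal T(B)$ and can be made arbitrarily close to it. We can therefore arrange that it contains $B$ in its relative interior. Apply Proposition 2 to $(v(\alpha t),y(\alpha t))$. ∎

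### G. Proofs of Lemmas 2 and 3

*Lemma 2.* Let $B\subseteq B_0$ have longest side $w$. Two signals in $Y(B)$ differ by at most $\sigma w$. By (1), the corresponding solutions satisfy
$$\|v(t)-v'(t)\|\le e^{-\mu t}\operatorname{diam}\mathcal U+\ell\sigma w/\mu .$$
So the longest side of $\mathcal T(B)$ is at most $(\ell\sigma/\mu)w$, and the boxes $B_j$ shrink to a point. ∎

*Lemma 3.* Let $K$ be self-sustaining, with $\operatorname{box}K=[a,b]$, and put $r=b-a$. Fix $i$ with $r_i>0$, and let $s\in(a_i,b_i)$. We claim that $q_i$ vanishes somewhere on the compact connected set
$$\{u\in[a,b]:u_i=s\}\times Y(K).$$
Otherwise, $q_i$ has a fixed sign and is bounded away from zero near this set. The projection is inactive in coordinate $i$ when $v_i$ is near $s$. For small $\delta$, the derivative $\dot v_i$ along a cycle from Definition 1 therefore has a fixed sign almost everywhere on $\{t:|v_i(t)-s|\le\delta\}$. But this cycle is periodic and comes within $\delta$ of both $a_i$ and $b_i$, so it crosses that strip in both directions. This contradiction proves the claim.

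By compactness, the claim extends to $s=a_i$ and $s=b_i$. Hence $[a_i,b_i]\subseteq Z_i$, and $q_i$ has zeros $(u,y)$ and $(u',y')$ in $[a,b]\times Y(K)$ with $u_i=a_i$ and $u_i'=b_i$.

Move from the first zero to the second, changing coordinate $i$ first. Along that segment $\partial q_i/\partial u_i$ keeps its sign, so $q_i$ changes by at least $\mu_ir_i$ in modulus. Since $|y-y'|\le Sr$, the remaining move changes $q_i$ by at most $[(C+DS)r]_i$. Therefore
$$\mu_ir_i\le[(C+DS)r]_i,$$
and this also holds when $r_i=0$. Thus $0\le r\le Mr$, where $M=\operatorname{diag}(\mu_i)^{-1}(C+DS)$ is nonnegative and $\rho(M)<1$. Iterating gives $r\le M^jr\to0$. ∎

### H. Proof of Corollary 2

Here $S\ge0$ and $q(u,y)=Q(u-u^\star)+S^\top W(y-k(u^\star))$, so (7) holds. A signal in $Y(B(r))$ is one with $|y-k(u^\star)|\le Sr$. The unprojected solution from $u^\star$ is
$$v(t)=u^\star-\int_0^te^{-Q(t-\theta)}S^\top W\,\big(y(\theta)-k(u^\star)\big)\,d\theta .$$
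It stays in $B(\Gamma r)$. By matching the signs of the input to one row of the kernel, we can bring $v(t)$ arbitrarily close to any chosen face of $B(\Gamma r)$ as $t\to\infty$.

If $B(\Gamma r)\subseteq\mathcal U$, these solutions also solve (5). By (1), all other solutions with the same input approach them at a uniform exponential rate. Hence
$$B(\Gamma r)\subseteq\mathcal U\quad\Longrightarrow\quad\mathcal T(B(r))=B(\Gamma r).\tag{14}$$

1) Let $r\ge0$ be a nonzero Perron eigenvector of $\Gamma$, scaled so that $B(r)$ and $B(\Gamma r)$ lie in $\mathcal U$. If $\rho(\Gamma)\ge1$, then (14) gives $B(r)\subseteq\mathcal T(B(r))$. So $B(r)\subseteq B_\infty$, and Assumption 4 fails by Theorem 3(1). If $\rho(\Gamma)>1$, Theorem 3(3) applies to $B(r)$.

2) If $Q$ is diagonal, then $\Gamma=Q^{-1}|S^\top W|S$, and Lemma 3 applies on a box with $C=0$. If $B(\Gamma r)\subseteq\mathcal U\subseteq B(r)$, then $\Gamma r\le r$. Repeated use of (14) gives $B_j\subseteq B(\Gamma^jr)$, and Lemma 1 applies. ∎

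### I. Proof of the claims in Section V-C

Here $q(u,y)=u+\gamma y$, so (7) holds, and $u^\star=\mathbf 1/m$.

Let $B$ have longest side $w$. Take two solutions $v,v'$ of (5) with $d\equiv0$ and inputs in $Y(B)$. Write $\dot v=-v-\gamma y-\nu$ with $\nu\in\mathrm N_{\mathcal U}(v)$, and similarly for $v'$. Put $e=v-v'$ and $V=\max_ie_i-\min_ie_i$.

Consider a time of differentiability at which $e\ne0$. Let $i$ and $j$ be indices of a largest and a smallest entry of $e$. Since $\mathbf 1^\top e=0$, we have $e_i>0>e_j$, so $v_i>0$ and $v_j'>0$. It is thus feasible to move mass from $i$ to $j$ at $v$, and from $j$ to $i$ at $v'$. This gives $\nu_j\le\nu_i$ and $\nu_i'\le\nu_j'$. Consequently,
$$\dot V=\dot e_i-\dot e_j\le-V+2\gamma w .$$
The same bound holds almost everywhere on $\{t:e(t)=0\}$.

A vector with zero sum satisfies $\|e\|_\infty\le(1-1/m)V$. So the longest side of $\mathcal T(B)$ is at most $(\gamma/\gamma_m)w$. For $\gamma<\gamma_m$, Lemma 1 gives Assumption 4.

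Near $u^\star$, equation (5) reads $\dot v=-(v-u^\star)-\gamma P(y-u^\star)$, and each row of $|P|$ sums to $1/\gamma_m$. The argument for (14), carried out in the affine hull of $\mathcal U$, gives
$$\mathcal T(B(r\mathbf 1))=B\big((\gamma/\gamma_m)\,r\mathbf 1\big)$$
for small scalars $r>0$. If $\gamma\ge\gamma_m$, then $B(r\mathbf 1)\subseteq B_\infty$, and Assumption 4 fails by Theorem 3(1). If $\gamma>\gamma_m$, Theorem 3(3) gives the oscillating plant. ∎
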